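# The sharp relaxation range for integral means of nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the iteration $x_{n+1}=P_C(x_n+\xi(M_tx_n-x_n))$, where $M_t$ is the integral mean over $[0,t]$ of a nonexpansive semigroup on a closed convex subset $C$ of a real Hilbert space. We prove that it converges weakly for every such semigroup with a common fixed point, and every starting point, if and only if $0<\xi\le 4/3$. The range $0<\xi<4/3$ remains valid for variable lengths $t_n$ with $\inf t_n>0$ and $t_{n+1}/t_n\to1$. For $\xi>1$ the iterates need not be Fejér monotone, so the proof uses a Lyapunov function which depends on a whole segment of the orbit. We also show that the extragradient method for split equilibrium and fixed point problems converges weakly for step sizes slightly above $1/\|A\|^2$, provided that the averaging lengths are bounded away from zero and those in the second space grow at most geometrically.

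**MSC:** 47H09; 47H20; 47J25

**Keywords:** Nonexpansive semigroup; Integral mean; Over-relaxation; Split equilibrium problem; Weak convergence

## 1 Introduction

Common fixed points of a nonexpansive semigroup $\{T(s)\}_{s\ge0}$ are usually approximated through the means
$$M_tx=\frac1t\int_0^tT(s)x\,ds .$$
In 1997, Shimizu and Takahashi [13] showed that long means are uniformly almost fixed on bounded sets. Atsushiba and Takahashi [3] used means in Mann's iteration. Suzuki and Takahashi [15] treated that iteration in general Banach spaces, with lengths satisfying $t_{n+1}/t_n\to1$. Suzuki [14] obtained common fixed points from a mean of fixed length. In these methods the mean enters through a convex combination.

Means were later brought into split problems; see, for example, [10]. In 2017, Dinh et al. [8] proposed extragradient methods for split equilibrium and fixed point problems of nonexpansive mappings. In 2020, Arfat et al. [2] replaced the mappings by means of semigroups. Their last step is
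$$x_{n+1}=P_C\big(v_n+\xi A^*(M_{s_n}u_n-Av_n)\big),\qquad 0<\xi<1/\|A\|^2 .$$
The bound on $\xi$ is the one used in [8] for an arbitrary nonexpansive mapping. A mean is not an arbitrary nonexpansive mapping, which suggests the following question: *does a mean tolerate a longer step, and how much longer?*

The established way to justify a longer step is to prove that the operator is averaged [5, 7]. This fails here. Example 5.1 gives a mean for which every step size $\xi>1$ moves some point away from a common fixed point. Nevertheless, for the basic iteration, in which $A=I$ and the other constraints are absent, we prove convergence up to $\xi=4/3$ for all nonlinear semigroups with a common fixed point. This constant cannot be increased. To our knowledge, no relaxation parameter larger than one was previously known to be admissible for this class.

Our proof compares the orbits issuing from two consecutive iterates at all pairs of times, in the manner of Kružkov's doubling of variables [11]. Adding weighted inequalities to obtain a Lyapunov function is an idea from the analysis of first-order methods [12]. Banert et al. [4] used it to obtain a tight step-size bound for the Chambolle–Pock method. The new ingredient here is a weight adapted to semigroup orbits.

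Section 2 collects the tools. Section 3 establishes the sharp range. Section 4 enlarges the step-size range of the full algorithm of [2], by an explicit amount which we do not claim to be optimal. Section 5 contains examples.

## 2 Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $P_C$ be the metric projection. A *nonexpansive semigroup* $\mathcal T=\{T(s)\}_{s\ge0}$ on $C$ consists of nonexpansive self-mappings with $T(0)=I$, $T(s+r)=T(s)T(r)$ and continuous orbits. Its common fixed point set is $\operatorname{Fix}(\mathcal T)$. For $t>0$ put
$$V_t(x)=\int_0^1\|T(ts)x-M_tx\|^2ds,\qquad \rho_t(x)=\sup_{0\le s\le t}\|T(s)x-x\| .$$

**Lemma 2.1** *Let $x,y\in C$, $p\in\operatorname{Fix}(\mathcal T)$ and $k\in\mathbb N$. Then:*

(i) $\|M_tx-p\|^2+V_t(x)\le\|x-p\|^2$;

(ii) $\rho_{kt}(x)\le k\rho_t(x)$ *and* $\rho_t(y)\le\rho_t(x)+2\|x-y\|$;

(iii) $\rho_{t/2}(M_tx)^2\le8V_t(x)$ *and* $\rho_t(x)^2\le32\,(V_t(x)+\|M_tx-x\|^2)$.

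*Proof* The left side of (i) equals $\int_0^1\|T(ts)x-p\|^2ds$. Part (ii) follows from the triangle inequality. For (iii), put $\psi(s)=\|T(ts)x-y\|$. If $0\le h,s\le\frac12$, then $\|T(th)y-y\|\le\psi(s)+\psi(s+h)$. Averaging over $s$ gives $\rho_{t/2}(y)^2\le8\int_0^1\psi^2$. Take $y=M_tx$, and then $y=x$. ∎

**Lemma 2.2** ([5]) (i) *If $U:C\to H$ is nonexpansive, $x_n\rightharpoonup x$ and $Ux_n-x_n\to0$, then $Ux=x$.*

(ii) *Let $\Gamma\ne\emptyset$. If $\|x_n-p\|$ converges for every $p\in\Gamma$ and all weak cluster points of $\{x_n\}$ lie in $\Gamma$, then $\{x_n\}$ converges weakly to a point of $\Gamma$.*

Let $L_j$ be the Legendre polynomials on $[0,1]$, so that $L_1(s)=2s-1$. For $j\ge1$,
$$\int_0^1L_j^2=\frac1{2j+1},\qquad L_1L_j=\frac{(j+1)L_{j+1}+jL_{j-1}}{2j+1},\qquad\int_0^sL_j=\frac{L_{j+1}-L_{j-1}}{2(2j+1)} .$$
For $f\in L^2(0,1;H)$ of mean zero we write $f=\sum_{j\ge1}f_jL_j$, and $\|f\|$ denotes its $L^2$ norm. Then
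$$\int sf=\frac{f_1}6,\qquad\int s^2f=\frac{f_1}6+\frac{f_2}{30},\qquad\int s^3f=\frac{3f_1}{20}+\frac{f_2}{20}+\frac{f_3}{140}.\tag{1}$$

**Lemma 2.3** *Let $f,g$ have mean zero. Then*
$$W(f):=\int_0^1\Big(\frac54+\frac43s\Big)\|f(s)\|^2ds=\frac{23}{12}\sum_j\frac{\|f_j\|^2}{2j+1}+\frac43\sum_j\frac{(j+1)\langle f_j,f_{j+1}\rangle}{(2j+1)(2j+3)},$$
$$K(f,g):=\iint_{0<r<s<1}(2+s+r)\langle f(s),g(r)\rangle\,dr\,ds=\sum_{i,j}K_{ij}\langle f_i,g_j\rangle .$$
*Here $K_{ij}=-K_{ji}$, and the only nonzero entries with $i>j$ are*
$$K_{j+1,j}=\frac3{2(2j+1)(2j+3)},\qquad K_{j+2,j}=\frac1{4(2j+1)(2j+5)} .$$

*Proof* The weight in $W$ is $\frac{23}{12}+\frac23L_1$. Let $\hat f,\hat g$ be the primitives vanishing at $0$ and $1$. Integration by parts gives
$$K(f,g)=3\int\langle f,\hat g\rangle+\frac12\int L_1\big(\langle f,\hat g\rangle-\langle\hat f,g\rangle\big).$$
Both formulas now follow from the recurrences above. ∎

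The remaining facts are needed only in Sect. 4. For $F:C\times C\to\mathbb R$, let $\mathrm{EP}(C,F)=\{p\in C:F(p,y)\ge0\text{ for all }y\in C\}$. We use the following hypotheses.

**(A)** $Q$ is a nonempty closed convex subset of a Hilbert space. The bifunction $G:Q\times Q\to\mathbb R$ vanishes on the diagonal and is monotone. It is upper hemicontinuous in the first variable, and convex and lower semicontinuous in the second.

**(B)** $F$ vanishes on the diagonal, is jointly weakly continuous, and is convex and subdifferentiable in the second variable. Moreover, $F(x,p)\le0$ for $x\in C$ and $p\in\mathrm{EP}(C,F)$, and there are $\beta_1,\beta_2>0$ with
$$F(x,y)+F(y,z)\ge F(x,z)-\beta_1\|x-y\|^2-\beta_2\|y-z\|^2 .$$

**Lemma 2.4** ([6, 9]) *Assume* (A). *For each $y$ and $r>0$ there is a unique $u=T_r^Gy\in Q$ with $rG(u,v)+\langle v-u,u-y\rangle\ge0$ for all $v\in Q$. The map $T_r^G$ is firmly nonexpansive, with fixed point set $\mathrm{EP}(Q,G)$. Moreover, $\|T_r^Gy-T^G_{r'}y\|\le\frac{|r'-r|}{r'}\|T^G_{r'}y-y\|$.*

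**Lemma 2.5** ([1, 8]) *Assume* (B), *and let $x\in C$, $\lambda>0$ and $p\in\mathrm{EP}(C,F)$. Let $y$ and $z$ minimize $\lambda F(x,\cdot)+\frac12\|\cdot-x\|^2$ and $\lambda F(y,\cdot)+\frac12\|\cdot-x\|^2$ over $C$, respectively. Then:*

(i) $\lambda(F(x,w)-F(x,y))\ge\langle y-x,y-w\rangle$ *for all $w\in C$;*

(ii) $\|z-p\|^2\le\|x-p\|^2-(1-2\lambda\beta_1)\|x-y\|^2-(1-2\lambda\beta_2)\|y-z\|^2$.

## 3 Weak convergence results

**Algorithm 3.1** Let $\mathcal T$ be a nonexpansive semigroup on $C$ with $\operatorname{Fix}(\mathcal T)\ne\emptyset$, and let $\xi>0$ and $t_n>0$. Choose $x_1\in C$ and put
$$x_{n+1}=P_C\big(x_n+\xi(M_{t_n}x_n-x_n)\big).$$

We first analyze one step. Fix $t>0$, $p\in\operatorname{Fix}(\mathcal T)$ and $x\in C$, and put
$$c=M_tx-x,\qquad x^+=P_C(x+\xi c),\qquad e=x^+-x-\xi c,\qquad c^+=M_tx^+-x^+,\qquad\Delta=c^+-c .$$
Write the two orbits on $[0,1]$ as
$$u(s)=T(ts)x=x+2sc+f(s),\qquad w(r)=T(tr)x^+=x^++2rc^++g(r).$$
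The functions $f$ and $g$ are continuous, vanish at $0$ and have mean zero. Since $u-M_tx=cL_1+f$, we have
$$V_t(x)=\tfrac13\|c\|^2+\tfrac23\langle c,f_1\rangle+\|f\|^2 .\tag{2}$$

A *storage form* $\Sigma(c,f)$ is a linear combination of the inner products of $c,f_1,f_2,f_3$, plus a term $\int_0^1q(s)\|f(s)\|^2ds$ with $q$ a polynomial.

**Lemma 3.1** *Let $1\le\xi\le\frac43$ and $\eta=\frac43-\xi$. There are $\varepsilon>0$ and a storage form $\Sigma$, depending only on $\xi$, such that $E_t(x)=\frac2{3\xi}\|x-p\|^2+\Sigma(c,f)$ satisfies*
$$E_t(x)-E_t(x^+)\ge\varepsilon\big(\|f\|^2+\|g\|^2+\|\Delta\|^2+\|e\|^2+\eta\|c\|^2+\eta\|c^+\|^2\big).\tag{3}$$
*If $\xi=\frac43$, the coefficient of $\|c\|^2$ in $\Sigma$ is positive.*

*Proof* For quadratic expressions in $(c,f,c^+,g)$, write $\Phi\simeq\Psi$ if $\Phi-\Psi=\Sigma(c^+,g)-\Sigma(c,f)$ for some storage form $\Sigma$. The proof has five steps.

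*Step 1. Two basic inequalities.*

The characterization of the projection gives
$$\langle e,z-x^+\rangle\ge0\qquad(z\in C).\tag{4}$$
Hence $\|x^+-p\|^2+\|e\|^2\le\|x+\xi c-p\|^2$. Expanding the right side and using Lemma 2.1(i), we get, for every $\xi>0$,
$$\|x^+-p\|^2+\|e\|^2\le\|x-p\|^2-\xi\big(V_t(x)+(1-\xi)\|c\|^2\big).\tag{5}$$
By (2), and since $\frac2{3\xi}\ge\frac12$,
$$\tfrac2{3\xi}\big(\|x-p\|^2-\|x^+-p\|^2\big)\ge\tfrac23\eta\|c\|^2+\tfrac49\langle c,f_1\rangle+\tfrac23\|f\|^2+\tfrac12\|e\|^2 .\tag{6}$$

The indefinite term $\langle c,f_1\rangle$ will be cancelled by comparing the two orbits. On $[0,1]^2$ define
$$m(s,r)=(1-s)(3+r)\mathbf 1_{\{r<s\}}+(1-s)^2(1-r)^2+\tfrac13(1-s)(1-r).$$
With $\partial=\partial_s+\partial_r$, put
$$\nu=-\partial m=(2+s+r)\mathbf 1_{\{r<s\}}+\big(2(1-s)(1-r)+\tfrac13\big)(2-s-r).$$
On every segment of the square parallel to the diagonal, $D(s,r)=\|w(r)-u(s)\|^2$ is nonincreasing. On the same segment $m$ is a nonnegative polynomial vanishing at the upper end. Stieltjes integration along these segments yields
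$$2J:=\iint\nu D-\int_0^1m(s,0)D(s,0)\,ds-\int_0^1m(0,r)D(0,r)\,dr\le0 .\tag{7}$$

For $C^1$ curves, $J=\iint m\,\langle w'(r)-u'(s),\,w(r)-u(s)\rangle$. We use this expression in the computations below, reading each integral with a derivative through integration by parts. The resulting identities involve only values of $f$ and $g$, so they extend to continuous curves by uniform approximation.

*Step 2. Expansion of $J$.*

Put $\chi=\frac23+r-s$ and $Z=2r\Delta+g(r)-f(s)$. Then
$$w(r)-u(s)=2\chi c+Z+e-\eta c,\qquad w'(r)-u'(s)=\partial Z .$$
Therefore $J=J_1+J_2+\langle e-\eta c,Y\rangle$, where
$$J_1=2\Big\langle c,\iint m\chi\,\partial Z\Big\rangle,\qquad J_2=\iint m\,\langle\partial Z,Z\rangle,\qquad Y=\iint m\,\partial Z .$$
Direct integration gives
$$\begin{aligned}
m_1(s)&:=\textstyle\int m\,dr=\frac12+\frac{13}6s-\frac{13}6s^2-\frac12s^3,\\
m_2(r)&:=\textstyle\int m\,ds=2-\frac{10}3r+\frac56r^2+\frac12r^3,\\
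\chi_2(r)&:=\textstyle\int m\chi\,ds=\frac{25}{36}-\frac16r-\frac{49}{36}r^2+\frac23r^3+\frac16r^4,\\
\textstyle\int m\chi\,dr&=\chi_2(s)+\tfrac23(1-s)(s-\tfrac13),\\
\textstyle\int r\nu\,dr&=\tfrac{13}{18}-s+\tfrac43s^2+\tfrac56s^3 .
\end{aligned}$$
In particular, $\iint m=\frac{53}{72}$, $\iint mr=\frac{71}{360}$ and $\iint m\chi=\frac{193}{540}$.

By (1),
$$\omega(f):=\int\chi_2f'=\tfrac{11}{540}f_1-\tfrac1{10}f_2-\tfrac1{210}f_3,\qquad\int\tfrac23(1-s)(s-\tfrac13)f'=\tfrac29f_1 .$$
Thus
$$\begin{aligned}
J_1&=\tfrac{193}{135}\langle c,\Delta\rangle+2\langle c,\omega(g)-\omega(f)\rangle-\tfrac49\langle c,f_1\rangle\\
&\simeq-\tfrac{193}{270}\|\Delta\|^2-2\langle\Delta,\omega(g)\rangle-\tfrac49\langle c,f_1\rangle ,
\end{aligned}\tag{8}$$
with storage form $\frac{193}{270}\|c\|^2+2\langle c,\omega(f)\rangle$. The last term of (8) is the desired cancellation.

Next,
$$\langle\partial Z,Z\rangle=4r\|\Delta\|^2+2\langle\Delta,\partial(rg-rf)\rangle+\partial\big(\tfrac12\|f\|^2+\tfrac12\|g\|^2-\langle f,g\rangle\big),$$
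where $f=f(s)$ and $g=g(r)$. Since $f(0)=g(0)=0$, integration by parts and (1) give
$$\begin{aligned}
J_2={}&\tfrac{71}{90}\|\Delta\|^2+2\big\langle\Delta,\ \tfrac{19}{360}g_1-\tfrac{47}{360}g_2-\tfrac3{280}g_3-\tfrac{13}{72}f_1-\tfrac{31}{360}f_2-\tfrac1{168}f_3\big\rangle\\
&-\tfrac12\int m_1'\|f(s)\|^2ds-\tfrac12\int m_2'\|g(r)\|^2dr\\
&-K(f,g)-\tfrac19\langle f_1,g_1\rangle+\tfrac1{90}\big(\langle f_1,g_2\rangle+\langle f_2,g_1\rangle\big).
\end{aligned}\tag{9}$$
In the same way,
$$Y=\int m_2w'-\int m_1u'=\tfrac{53}{36}\Delta-\tfrac{35}{36}f_1-\tfrac{19}{36}g_1-\tfrac1{20}(f_2+g_2).\tag{10}$$

*Step 3. The projection term.*

Let $h(s)=\langle e,u(s)-x^+\rangle=\langle e,(2s-\xi)c+f(s)-e\rangle$. By (4), $h\ge0$. In particular $h(0)\ge0$, which gives $\langle e,c\rangle\le0$. As $\xi\le\frac43$,
$$h(0)-4\int h=(3\xi-4)\langle e,c\rangle+3\|e\|^2\ge3\|e\|^2,\qquad\int sh\le\tfrac16\langle e,f_1\rangle-\tfrac12\|e\|^2 .$$
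On $[0,1]$ we have $-m_2'\ge0$ and $2+m_1'(s)\ge-\frac53s$. Hence (4) and (10) give
$$\begin{aligned}
\langle e,Y\rangle&=\int(-m_2')\langle e,w-x^+\rangle+\tfrac12h(0)+\int m_1'h\\
&\ge\tfrac32\|e\|^2-\tfrac53\int sh\ \ge\ \tfrac73\|e\|^2-\tfrac5{18}\langle e,f_1\rangle .
\end{aligned}$$
Since $\|\frac53e-\frac1{12}f_1\|^2\ge0$, it follows that
$$\tfrac12\|e\|^2+\langle e,Y\rangle\ge\tfrac1{18}\|e\|^2-\tfrac1{144}\|f_1\|^2 .$$
Adding $J\le0$ to the right side of (6), we obtain
$$\tfrac2{3\xi}\big(\|x-p\|^2-\|x^+-p\|^2\big)\ge\Phi+\eta R+\tfrac1{18}\|e\|^2,\tag{11}$$
where
$$\Phi=\tfrac49\langle c,f_1\rangle+\tfrac23\|f\|^2-\tfrac1{144}\|f_1\|^2+J_1+J_2,\qquad R=\tfrac23\|c\|^2-\langle c,Y\rangle .$$

*Step 4. Reduction to two quadratic forms.*

The expression $\Phi+\eta R$ is a convex combination of $\Phi$ and $\Phi+\frac13R$, so we treat these two forms. Put $\sigma=\frac12(f+g)$, $\delta=\frac12(g-f)$ and $\bar c=\frac12(c+c^+)$.

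We have $\frac23-\frac12(m_1'+m_2')=\frac54+\frac43s$. Also $W(f)\simeq W(\sigma)+W(\delta)$ and $K(f,g)=2K(\sigma,\delta)$. Thus (8) and (9) give
$$\Phi\simeq\tfrac2{27}\|\Delta\|^2-2\big\langle\Delta,\ \tfrac4{27}\sigma_1+\tfrac7{60}\sigma_2+\tfrac1{84}\sigma_3-\tfrac{23}{108}\delta_1-\tfrac1{18}\delta_2\big\rangle+B,\tag{12}$$
where
$$B=W(\sigma)+W(\delta)-2K(\sigma,\delta)-\tfrac{17}{144}\|\sigma_1\|^2+\tfrac{15}{144}\|\delta_1\|^2+\tfrac1{45}\big(\langle\sigma_1,\sigma_2\rangle-\langle\delta_1,\delta_2\rangle\big).$$

Let $\mu=\frac32\sigma_1+\frac1{10}\sigma_2$. By (10), $Y=\frac{53}{36}\Delta-\mu+\frac49\delta_1$. We substitute $c=\bar c-\frac12\Delta$ and use
$$\langle\bar c,\Delta\rangle\simeq0,\qquad2\langle\bar c,\delta_1\rangle+\langle\Delta,\sigma_1\rangle\simeq0,\qquad\|c\|^2\simeq\|\bar c\|^2+\tfrac14\|\Delta\|^2 .$$
This yields
$$R\simeq\tfrac23\|\bar c\|^2+\langle\bar c,\mu\rangle+\tfrac{65}{72}\|\Delta\|^2-\big\langle\Delta,\ \tfrac{19}{36}\sigma_1+\tfrac1{20}\sigma_2-\tfrac29\delta_1\big\rangle .$$
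Therefore
$$\begin{aligned}
\Phi+\tfrac13R\simeq{}&\tfrac29\|\bar c+\tfrac34\mu\|^2+\tfrac38\|\Delta\|^2+B-\tfrac18\|\mu\|^2\\
&-2\big\langle\Delta,\ \tfrac{17}{72}\sigma_1+\tfrac18\sigma_2+\tfrac1{84}\sigma_3-\tfrac14\delta_1-\tfrac1{18}\delta_2\big\rangle .
\end{aligned}\tag{13}$$

*Step 5. Positivity.*

In both (12) and (13), the terms containing $\Delta$ have the form
$$\beta\|\Delta\|^2-2\langle\Delta,X\rangle=\beta\|\Delta-X/\beta\|^2-\|X\|^2/\beta,\qquad X=\sum_{j\le3}(\ell_j\sigma_j-\ell_j^*\delta_j).$$
Set aside the first square on the right, and also the first square in (13). Note that $\langle\sigma_i,\delta_j\rangle+\langle\sigma_j,\delta_i\rangle\simeq0$ for $i,j\le3$. Up to $\simeq$, what remains is
$$\sum_{i,j}\big(a_{ij}\langle\sigma_i,\sigma_j\rangle+b_{ij}\langle\delta_i,\delta_j\rangle+2\gamma_{ij}\langle\sigma_i,\delta_j\rangle\big),\qquad\gamma_{ij}=\frac{\ell_i\ell_j^*-\ell_j\ell_i^*}{2\beta}-K_{ij},\tag{14}$$
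where $\ell_j=\ell^*_j=0$ for $j\ge4$. The matrices $a$ and $b$ are symmetric, and $\gamma$ is antisymmetric. Entries with an index at least $4$ are those of $W$ and $-K$ in Lemma 2.3. The others are rational numbers, listed here to five decimals.

| Entry | 11 | 22 | 33 | 21 | 31 | 32 |
|---|---|---|---|---|---|---|
| $a$ for (12) | .22454 | .19958 | .27190 | −.13333 | −.02381 | .03839 |
| $b$ for (12) | .13079 | .34167 | .27381 | −.08194 | 0 | .05714 |
| $\gamma$ for (12) | 0 | 0 | 0 | .01215 | .00521 | −.03839 |
| $a$ for (13) | .09092 | .34042 | .27343 | .00255 | −.00750 | .05317 |
| $b$ for (13) | .57639 | .37510 | .27381 | .04074 | 0 | .05714 |
| $\gamma$ for (13) | 0 | 0 | 0 | −.07582 | −.00794 | −.04198 |

Take $z_1=z_2=1$ and $z_j=\frac35$ for $j\ge3$. Estimate each off-diagonal term by $2|\langle y_i,y_j\rangle|\le\frac{z_j}{z_i}\|y_i\|^2+\frac{z_i}{z_j}\|y_j\|^2$. Then (14) is at least $\sum_i(A_i\|\sigma_i\|^2+B_i\|\delta_i\|^2)/z_i$, where
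$$A_i=a_{ii}z_i-\sum_{j\ne i}(|a_{ij}|+|\gamma_{ij}|)z_j,$$
and $B_i$ is defined in the same way from $b$.

Besides the tabulated entries, rows $1,2,3$ contain only $a_{34}=b_{34}=\frac8{189}$, $|\gamma_{24}|=\frac1{180}$, $|\gamma_{34}|=\frac1{42}$ and $|\gamma_{35}|=\frac1{308}$. We obtain the following lower bounds, which allow for the rounding.

| | $A_1$ | $A_2$ | $A_3$ | $B_1$ | $B_2$ | $B_3$ |
|---|---|---|---|---|---|---|
| (12) | .061 | .004 | .015 | .033 | .186 | .021 |
| (13) | .003 | .201 | .011 | .454 | .195 | .015 |

For $i\ge4$ we have $A_i=B_i$, and Lemma 2.3 gives
$$\frac{(2i+1)A_i}{z_i}\ge\frac{23}{12}-\frac23\Big(\frac47+\frac12\Big)-\frac32\Big(\frac17+\frac1{11}\Big)-\frac14\Big(\frac13+\frac1{13}\Big)>\frac12 .$$
So in both cases (14) is at least $0.003\,(\|\sigma\|^2+\|\delta\|^2)$.

Now restore the squares set aside. Up to $\simeq$, the form $\Phi$ dominates a positive multiple of $\|f\|^2+\|g\|^2+\|\Delta\|^2$. The form $\Phi+\frac13R$ dominates, in addition, a positive multiple of $\|c\|^2+\|c^+\|^2$. Combining them with weights $1-3\eta$ and $3\eta$ in (11) proves (3). If $\eta=0$, the only storage term in $\|c\|^2$ comes from (8), and its coefficient is $\frac{193}{270}$. ∎

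**Theorem 3.1** *Let $\{x_n\}$ be generated by Algorithm 3.1. Suppose that one of the following control conditions holds:*

(C1) *$t_n=t$ is constant and $0<\xi\le\frac43$;*

(C2) *$\inf t_n>0$, $t_{n+1}/t_n\to1$ and $0<\xi<\frac43$.*

*Then $\rho_{t_n}(x_n)\to0$, and $\{x_n\}$ converges weakly to a point of $\operatorname{Fix}(\mathcal T)$.*

*Proof* Fix $p\in\operatorname{Fix}(\mathcal T)$. Let $c_n,f^{(n)},\Delta_n,e_n$ be the quantities above for $x=x_n$ and $t=t_n$. By Lemma 2.1(iii) and (2),
$$\rho_t(x)^2\le100\,(\|c\|^2+\|f\|^2).\tag{15}$$
We first show that
$$\rho_{t_n}(x_n)\to0\quad\text{and}\quad\lim_n\|x_n-p\|\text{ exists}.\tag{16}$$
For $\xi<1$ this follows from (5) and Lemma 2.1(iii). In Steps 1–3 we therefore assume $\xi\ge1$.

*Step 1. If $t_n=t$ and $E_t(x_n)$ is bounded below, then $c_n\to0$ and $\|f^{(n)}\|\to0$.*

Summing (3) shows that $f^{(n)}$, $\Delta_n$, $e_n$ and $\eta c_n$ tend to zero. It remains to treat $c_n$ when $\eta=0$. In that case the last assertion of Lemma 3.1 shows that $\Sigma(c_n,f^{(n)})$ is bounded below. Since $E_t(x_n)\le E_t(x_1)$, the sequence $\{x_n\}$ is bounded. For each fixed $k$ we have $x_{n+k}-x_n-k\xi c_n\to0$. Hence $\limsup\|c_n\|\le2\sup_j\|x_j\|/(k\xi)$ for every $k$, and $c_n\to0$.

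*Step 2. $E_t(x)\ge0$ for all $x\in C$ and $t>0$.*

The set $C'=\{z\in C:\|z-p\|\le\|x-p\|\}$ is bounded, closed, convex and invariant under $\mathcal T$. Run the algorithm on $C'$, starting from $x$, with constant length $t$. Restricting the semigroup does not change $E_t$, and $E_t$ is bounded on $C'$. By Step 1, the storage term tends to zero along this sequence. The nonincreasing values of $E_t$ thus have a nonnegative limit, so $E_t(x)\ge0$.

Under (C1), Step 1 now applies on $C$ itself. Since $E_t(x_n)$ converges and its storage term tends to zero, (15) gives (16).

*Step 3. Proof of (16) under* (C2).

Put $\phi(s)=T(s)x-x$. The storage term of $E_t(x)$ is a fixed linear combination of integrals $\int_0^1q(s)\|\phi(ts)\|^2ds$ and of inner products of vectors $\int_0^1q(s)\phi(ts)\,ds$, with polynomial weights $q$.

Replace $t$ by $\theta t$, where $\frac12\le\theta\le2$. After a change of variable, each weight $q\mathbf 1_{[0,1]}$ becomes $\theta^{-1}q(\cdot/\theta)\mathbf 1_{[0,\theta]}$. This changes it by $O(|\theta-1|)$ in $L^1(0,2)$. Since $\|\phi\|\le2\rho_t(x)$ on $[0,2t]$, there is a constant $\kappa_0$, depending only on $\xi$, with
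$$|E_{\theta t}(x)-E_t(x)|\le\kappa_0|\theta-1|\,\rho_t(x)^2 .$$

Apply this to $x_{n+1}$ with $t=t_n$ and $\theta=t_{n+1}/t_n$. Since $\eta>0$, estimate (15) shows that for large $n$ the error is absorbed by the terms $\varepsilon(\|g\|^2+\eta\|c^+\|^2)$ of (3). Therefore
$$0\le E_{t_{n+1}}(x_{n+1})\le E_{t_n}(x_n)-\varepsilon\big(\|f^{(n)}\|^2+\eta\|c_n\|^2\big).$$
Thus $E_{t_n}(x_n)$ converges, while $f^{(n)}$ and $c_n$ tend to zero. This gives (16).

*Step 4. Weak convergence.*

Since $\inf t_n>0$, (16) and Lemma 2.1(ii) give $T(s)x_n-x_n\to0$ for every $s\ge0$. By Lemma 2.2(i), all weak cluster points lie in $\operatorname{Fix}(\mathcal T)$. Lemma 2.2(ii) completes the proof. ∎

The constant $\frac43$ is optimal for every sequence of lengths covered by Theorem 3.1.

**Theorem 3.2** *Let $\xi>\frac43$, $\inf t_n>0$ and $t_{n+1}/t_n\to1$. There is a group of linear isometries of a Hilbert space $H$, with common fixed point set $\{0\}$, for which Algorithm 3.1 on $C=H$ has an unbounded sequence of iterates. If $\{t_n\}$ is bounded, one may take $H=\mathbb R^2$.*

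*Proof* For $T(s)z=e^{i\lambda s}z$ on $\mathbb C$, the mean $M_t$ is multiplication by $\varphi(\lambda t)$, where $\varphi(y)=\int_0^1e^{iys}ds$. One step multiplies the norm by $q(\lambda t)$, where
$$q(y)^2=|1+\xi(\varphi(y)-1)|^2=1+\xi\Big(\frac\xi4-\frac13\Big)y^2+O(y^4).$$
Choose $y_0>0$ such that $q>1$ on $(0,y_0]$.

If $\{t_n\}$ is bounded, take $\lambda=y_0/\sup t_n$. Then $\inf_nq(\lambda t_n)>1$, and every nonzero sequence of iterates is unbounded.

Otherwise, take the direct sum on $\ell^2(\mathbb C)$ of the rotations with frequencies $y_0/t_j$. There are infinitely many $N$ with $t_N=\max_{n\le N}t_n$. For these $N$, the product of the first $N$ iteration operators has norm at least $\prod_{n\le N}q(y_0t_n/t_N)$. Every factor exceeds $1$. The number of factors with $t_n\ge t_N/2$ tends to infinity, because $t_{n+1}/t_n\to1$. The norms are therefore unbounded, and the uniform boundedness principle gives the starting point. ∎

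**Corollary 3.1** *Let $A:H_1\to H_2$ be a nonzero bounded linear operator with $AA^*=\|A\|^2I$. Let $\mathcal S$ be a nonexpansive semigroup on $H_2$ with means $M_t$ and $\operatorname{Fix}(\mathcal S)\ne\emptyset$. If $0<\xi\le4/(3\|A\|^2)$, then*
$$x_{n+1}=x_n+\xi A^*(M_tAx_n-Ax_n)$$
*converges weakly to a point $x$ with $Ax\in\operatorname{Fix}(\mathcal S)$. The constant $\frac43$ cannot be increased.*

*Proof* The points $y_n=Ax_n$ follow Algorithm 3.1 with parameter $\xi\|A\|^2$, and $x_n=x_1+\|A\|^{-2}A^*(y_n-y_1)$. Apply Theorems 3.1 and 3.2. ∎

## 4 Weak convergence results for the split problem

We now consider the full method of [2], with an arbitrary operator $A$.

**Algorithm 4.1** ([2]) Let $F$ satisfy (B) on $C\subset H_1$, let $G$ satisfy (A) on $Q\subset H_2$, and let $A:H_1\to H_2$ be nonzero, bounded and linear. Let $\mathcal T$ and $\mathcal S$ be nonexpansive semigroups on $C$ and $Q$. Assume that
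$$\Gamma=\{p\in\mathrm{EP}(C,F)\cap\operatorname{Fix}(\mathcal T):Ap\in\mathrm{EP}(Q,G)\cap\operatorname{Fix}(\mathcal S)\}\ne\emptyset .$$
Choose $x_1\in C$. Obtain $y_n,z_n$ from $x_n$ as in Lemma 2.5 with $\lambda=\lambda_n$, and put
$$v_n=(1-\alpha_n)z_n+\alpha_nM^{\mathcal T}_{t_n}z_n,\qquad u_n=T^G_{r_n}Av_n,\qquad x_{n+1}=P_C\big(v_n+\xi A^*(M^{\mathcal S}_{s_n}u_n-Av_n)\big).$$

The conditions in [2] are printed with $t_n,s_n\to0$, while the proof there uses the lemma of [13], which concerns lengths tending to infinity. We take lengths bounded away from zero.

**Theorem 4.1** *Put $\beta_0=\max\{\beta_1,\beta_2\}$, and assume the following control conditions:*

(D1) *$0<\inf\lambda_n\le\bar\lambda:=\sup\lambda_n<1/(2\beta_0)$ and $0<\inf\alpha_n\le\bar\alpha:=\sup\alpha_n<1$;*

(D2) *$r_n,t_n,s_n$ are bounded away from zero, and $s_{n+1}\le ks_n/2$ for some integer $k\ge2$;*

(D3) *$0<\xi\|A\|^2<1+\frac1{2\Lambda}$, where $\Lambda=21+8k^2+8/\kappa$ and $\kappa=\frac13\min\{1-2\bar\lambda\beta_0,\,1-\bar\alpha\}$.*

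*Then the sequence $\{x_n\}$ of Algorithm 4.1 converges weakly to a point of $\Gamma$.*

*Proof* Fix $p\in\Gamma$. Put $L=\|A\|$, $\Xi=\xi AA^*$ and $\tau=\max\{\xi L^2-1,0\}$. Write
$$a_n=u_n-Av_n,\qquad b_n=M^{\mathcal S}_{s_n}u_n-Av_n,\qquad e_n=x_{n+1}-v_n-\xi A^*b_n,\qquad V_n=V^{\mathcal S}_{s_n}(u_n).$$

*Step 1. An energy estimate.*

Let $\Theta_n=\|x_n-p\|^2-\|v_n-p\|^2$. Lemma 2.5(ii) and the computation leading to (5) give
$$\Theta_n\ge3\kappa\big(\|x_n-y_n\|^2+\|y_n-z_n\|^2+\|z_n-v_n\|^2\big)+\alpha_nV^{\mathcal T}_{t_n}(z_n)\ge\kappa\|x_n-v_n\|^2 .\tag{17}$$
Lemmas 2.1(i) and 2.4 give $2\langle Av_n-Ap,b_n\rangle\le-\|a_n\|^2-V_n-\|b_n\|^2$. Hence
$$\|x_n-p\|^2-\|x_{n+1}-p\|^2\ge\Theta_n+\|e_n\|^2+\xi\big(\|a_n\|^2+V_n+\langle(I-\Xi)b_n,b_n\rangle\big).$$
Since $0\le\Xi\le(1+\tau)I$ and $\tau\le1$, we have $I-\Xi\ge(I-\Xi)^2-2\tau I$ and $1/\xi\ge L^2/2$. Therefore
$$\xi^{-1}\big(\|x_n-p\|^2-\|x_{n+1}-p\|^2\big)\ge D_n'+D_n''-2\tau\|b_n\|^2,\tag{18}$$
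where
$$D_n'=\tfrac12L^2\Theta_n+\|a_n\|^2,\qquad D_n''=\tfrac12L^2\|e_n\|^2+V_n+\|(I-\Xi)b_n\|^2 .$$

*Step 2. The next residual is controlled by these terms.*

We have
$$u_{n+1}-M^{\mathcal S}_{s_n}u_n=a_{n+1}+A(v_{n+1}-x_{n+1})+Ae_n-(I-\Xi)b_n .$$
By (D2) and Lemma 2.1(ii), (iii),
$$\begin{aligned}
\|b_{n+1}\|&\le\|a_{n+1}\|+\rho^{\mathcal S}_{s_{n+1}}(u_{n+1})\\
&\le3\|a_{n+1}\|+2L\|v_{n+1}-x_{n+1}\|+2L\|e_n\|+2\|(I-\Xi)b_n\|+k\sqrt{8V_n}\\
&\le\sqrt{\Lambda\,(D'_{n+1}+D''_n)} .
\end{aligned}\tag{19}$$
The last line uses (17) and the Cauchy–Schwarz inequality. Summing (18), we obtain for every $N$
$$(1-2\tau\Lambda)\sum_{n\le N}(D_n'+D_n'')\le\xi^{-1}\|x_1-p\|^2+2\tau\|b_1\|^2 .$$
By (D3), $\sum(D_n'+D_n'')<\infty$. By (19), $\sum\|b_n\|^2<\infty$. Then (18) shows that $\|x_n-p\|$ converges.

*Step 3. Weak cluster points lie in $\Gamma$.*

By (17), the differences between $x_n,y_n,z_n,v_n$ tend to zero. Since $\inf\alpha_n>0$, (17) and Lemma 2.1(iii) also give $\rho^{\mathcal T}_{t_n}(z_n)\to0$. By (19), $a_n\to0$ and $\rho^{\mathcal S}_{s_n}(u_n)\to0$.

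Let $q$ be a weak cluster point of $\{x_n\}$. As in Step 4 of Theorem 3.1, $q\in\operatorname{Fix}(\mathcal T)$ and $Aq\in\operatorname{Fix}(\mathcal S)$. With $r=\inf r_n$, Lemma 2.4 gives $\|T_r^GAv_n-Av_n\|\le2\|a_n\|$, so $Aq\in\mathrm{EP}(Q,G)$ by Lemma 2.2(i). Lemma 2.5(i) and the weak continuity of $F$ give $q\in\mathrm{EP}(C,F)$. Thus $q\in\Gamma$, and Lemma 2.2(ii) completes the proof. ∎

## 5 Examples

*Example 5.1 (A mean which is not averaged)* On $C=\{re^{i\vartheta}:r\ge0,\ |\vartheta|\le\pi/2\}$ define, for $j\ge2$,
$$T_j(s)(re^{i\vartheta})=r\exp\big(i\operatorname{sgn}(\vartheta)\max\{|\vartheta|-js,0\}\big).$$
These maps preserve moduli and do not increase differences of angles, so they form a nonexpansive semigroup fixing $0$. For $x=i$ we have $M_1x=1+(1+i-\pi/2)/j$.

Let $\xi>1$. As $j\to\infty$, the point $x+\xi(M_1x-x)$ tends to $\xi+(1-\xi)i$. This limit is interior to $C$ and has squared modulus $1+2\xi(\xi-1)>1$. Thus, for large $j$, one step of Algorithm 3.1 increases the distance from the fixed point $0$.

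The $\ell^2$ direct sum of the semigroups $T_j$ has this behaviour for every $\xi>1$. Its mean $M_1$ is therefore not averaged, although Theorem 3.1 applies to it.

*Example 5.2 (An upper bound for Algorithm 4.1)* Take $C=Q=\mathbb C$, $A=I$, $F=0$, $T(s)=I$ and $r_n=s_n=1$. For small $y>0$, let $S(s)u=e^{iys}u$ and $G(u,v)=\langle-\frac{iy}6u,v-u\rangle$. Then $\Gamma=\{0\}$, and one step multiplies $x_n$ by $1+\xi(\psi-1)$, where $\psi=\varphi(y)/(1-iy/6)$. We have
$$|1+\xi(\psi-1)|^2=1+\tfrac\xi9(4\xi-5)y^2+o(y^2).$$
Hence the upper bound in (D3) cannot be replaced by any number larger than $\frac54$.

*Example 5.3 (Numerical values)* The table gives the factor by which one step of Algorithm 3.1, with $t=1$ and $C=H$, multiplies the norm. The first semigroup comes from the example in [2]. The values follow from the formulas $|1-\xi/e|$ and $q(1)$.

| $\xi$ | $1/2$ | $1$ | $4/3$ | $7/5$ |
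|---|---|---|---|---|
| $T(s)x=e^{-s}x$ | 0.8161 | 0.6321 | 0.5095 | 0.4850 |
| $T(s)x=e^{is}x$ | 0.9490 | 0.9589 | 0.9988 | 1.0097 |

Over-relaxation accelerates the dissipative semigroup, while the rotation becomes unstable soon after $\frac43$.

## 6 Conclusion

For a mean of fixed length, the relaxation parameters which give weak convergence for every nonexpansive semigroup with a common fixed point are exactly those in $(0,\frac43]$. Nonlinear semigroups thus allow the same range as plane rotations, even though their iterates need not be Fejér monotone.

Two points are not settled here. One is the endpoint $\xi=\frac43$ for variable lengths. The other is the exact threshold for $\xi\|A\|^2$ in Algorithm 4.1, which under (D1) and (D2) we have located only between $1+\frac1{2\Lambda}$ and $\frac54$.
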